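# Distance-Sensitive Coding: Ultrametric Entropy within 1.24 Bits, and a Coding Theorem for Every Finite Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

When letters lie at various distances from one another, a node of a code tree can be charged the mean distance between its two branches. How short can a code then be? For ultrametric distances of diameter 1, Sattath proved that the length is at least the ultrametric entropy $H_U$. He found in experiments, but did not prove, that $H_U+1$ can be reached. This paper proves that $H_U+1.24$ can always be reached, whatever the size of the alphabet and the depth of the hierarchy. The constant 1 itself remains open. The coding theorem is then extended to every finite metric $D$. An entropy $H_D$, defined from the probabilities of balls, is a lower bound on code length, and $6H_D+13$ can be reached when the diameter is 1. For tree metrics the factor 6 can be replaced by any number above 2, at the price of a larger additive term, and by no number below 2.

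# Introduction

A coding theorem has two halves: no code is shorter than the entropy, and some code is nearly as short. In the structure-sensitive information theory of Sattath (1), the second half is incomplete. For ultrametric distances he proves the lower bound (his Theorem 1.4.3), while the upper bound $H_U+1$ rests on tests of an algorithm (his 1.4.4). His asymptotic upper bound (2.7.4) concerns a different code length and applies only to long blocks. I know of no proof of $H_U+c$ for any absolute constant $c$.

Part 1 proves this bound with $c=1.24$. No constant below 1 is possible, so the result falls short of the conjectured value by 0.24. The proof applies to a class of structures that contains both the hierarchical and the linear structures of (1). Part 1 also replaces the error $m\varepsilon$ in the block theorem of (1) by 1.

Part 2 removes the assumption of a hierarchy. It introduces the entropy $H_D$, shows that it is a lower bound at least as strong as the structure-sensitive entropy $H_S$ of (1), and proves upper bounds for tree metrics and for general metrics.

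The table gives the bounds on the shortest code length. Alphabets are finite, $\Delta$ is the diameter, and $\varepsilon>0$ is arbitrary.

| Distance | Lower bound | Upper bound | Part |
|---|---|---|---|
| ultrametric | $H_U$, from (1) | $H_U+1.24\Delta$ | 1 |
| tree metric | $H_D$ | $(2+2\varepsilon)H_D+(\log(4/\varepsilon+2)+1.24)\Delta$ | 2 |
| any metric | $H_D$ | $6H_D+13\Delta$ | 2 |

# Part 1 – Coding on a hierarchical structure

Part 1 begins with two codes that fail. It then fixes notation, presents a code that succeeds, and draws conclusions for blocks of letters.

## Section 1.1 Why the two obvious codes fail

One could use the ultrametric tree itself as the code. Take $n$ equiprobable letters that branch off one at a time, with all distances close to 1. This code has length about $n/2$, while $H_U\le\log n$.

One could instead use any Huffman code. Take $2^k$ equiprobable letters in two equal, very tight clusters at distance 1, so that $H_U$ is about 1. A balanced tree whose bottom pairs each contain one letter from each cluster is a Huffman tree. Its distance-sensitive length is at least $k/2$.

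A good code must therefore balance probabilities and keep clusters together, at all levels at once.

## Section 1.2 Definitions and notation

The alphabet $A$ is finite, with at least two letters. Each letter has probability $p_a=P(a)>0$. Logarithms are to base 2, except for $\ln$. For a partition $s$ of $A$, possibly with only one component, $H(s)$ is the entropy of the probabilities of its components.

**Definition 1.2.1.** (code length, see (1), 1.4.2): Let $D$ be a symmetric non-negative function on pairs of letters, with $D(a,a)=0$ and maximum $\Delta$.

1. For disjoint non-empty sets $X,Y$, let $D(X,Y)=\sum_{a\in X,\,b\in Y}P(a|X)P(b|Y)D(a,b)$.
2. A code tree $C$ is a full binary tree with leaves $A$. A node $v$ is identified with the set of letters under it, and its children are $v_0,v_1$. The entropy of this split under $P(\cdot|v)$ is $h_v\in(0,1]$.
3. The length of $C$ is the following sum over internal nodes:
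$$\mu(C,D)=\sum_v P(v)\,D(v_0,v_1).$$

The length is linear and monotone in $D$. Writing $D(a,X)$ for $D(\{a\},X)$, we have for $i=0,1$

**[1]** $\qquad P(v_i)\,D(v_0,v_1)=\sum_{a\in v_i}p_a\,D(a,v_{1-i}).$

**Definition 1.2.2.** (structures):

1. As in (1), a structure $\hat S$ assigns non-negative weights to partitions of $A$. Its total weight is $|\hat S|$, and its entropy is $H_S=\sum_s\hat S(s)H(s)$.
2. Let $D_s(a,b)$ be 1 if $s$ separates $a$ from $b$, and 0 otherwise. The distance induced by $\hat S$ is $D_{\hat S}=\sum_s\hat S(s)D_s$.
3. Given a cyclic order of $A$, an **arc** is a set of consecutive letters. A structure is **circular** for that order if every partition of positive weight consists of arcs.

**Examples 1.2.3.**

1. Any nested family of partitions is circular: list the letters in depth-first order.
2. Let $D$ be an ultrametric, and let $s_t$ be the partition into closed balls of radius $t$. Then $D=\int_0^\Delta D_{s_t}\,dt$, so $D$ is induced by a nested structure of total weight $\Delta$. Its entropy is the ultrametric entropy $H_U=\int_0^\Delta H(s_t)\,dt$ (see (1), 1.3.9).
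3. For real letters $a_1<\dots<a_n$, give the cut between $a_i$ and $a_{i+1}$ the weight $a_{i+1}-a_i$. This linear structure is circular and induces the distance $|a-b|$.

## Section 1.3 The rotated code

**Definition 1.3.1.** (rotated code): Fix a cyclic order of $A$.

1. On the circle $\mathbb R/\mathbb Z$, give the letters consecutive intervals of lengths $p_a$. Place each letter at the midpoint of its interval.
2. Draw $\xi$ uniformly from the circle. The **cells** of level $k\ge0$ are the intervals $\xi+[j2^{-k},(j+1)2^{-k})$. The two halves of a cell are **siblings**.
3. The distinct non-empty sets of letters found in cells form a code tree, $C_\xi$.

Coding by midpoints is due to Gilbert and Moore (2). Randomly shifted dyadic grids are a standard tool (3), and a randomly shifted Gilbert–Moore code appears in (4). The new step here is a bound on the cost of a whole cluster.

Let $B$ be an arc, $a\in B$ and $k\ge1$. Let $X$ be the set of letters in the sibling of the level-$k$ cell of $a$. Put $w_k(a)=1-P(B|X)$, or $w_k(a)=0$ if $X$ is empty, and define
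$$\operatorname{cost}(B)=\sum_{a\in B}p_a\sum_{k\ge1}w_k(a).$$

**Lemma 1.3.2.** (cost of an arc): Every arc $B$ of probability $q$ satisfies
$$E\operatorname{cost}(B)\le q\,\bigl(\log(1/q)+1.24\bigr).$$

**Proof**: See the Appendix.

A sibling cell inside $B$ costs nothing, and one that crosses an end of $B$ costs only its share of outside letters. A single heavy letter can distort this share considerably. The proof controls it using the fact that the first and last letters of a cell have their midpoints in the cell.

**Theorem 1.3.3.** (circular structures): For every structure $\hat S$ that is circular for the chosen order,
$$E\,\mu(C_\xi,D_{\hat S})\le H_S+1.24\,|\hat S|.$$

**Proof**: By [1], $\mu(C_\xi,D_s)=\sum_{B\in s}\operatorname{cost}(B)$ for every partition $s$ into arcs. By Lemma 1.3.2 its expectation is at most $H(s)+1.24$. Multiply by $\hat S(s)$ and sum. ∎

The construction uses only $P$ and the order. The same random code thus serves all choices of weights.

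**Theorem 1.3.4.** (ultrametric coding): For every ultrametric $D$ of diameter $\Delta$ and every $P$,
$$H_U\le\min_C\mu(C,D)\le H_U+1.24\,\Delta .$$
The constant 1.24 cannot be replaced by a number below 1.

**Proof**: The lower bound is Theorem 1.4.3 of (1), and is also a case of Theorem 2.1.2 below. The upper bound follows from Theorem 1.3.3 and Example 1.2.3.2. For two letters at distance 1 the length is 1, while $H_U\to0$ as one probability tends to 0. ∎

A nearly as good code can be found by sampling. Since $\mu-H_U\ge0$, Markov's inequality shows that at most 125 draws of $\xi$ are needed, on average, to obtain $\mu\le H_U+1.25\Delta$.

## Section 1.4 Coding blocks of letters

**Conclusion 1.4.1.** Let $D$ be an ultrametric. Give $A^m$ the product probability and the ultrametric $\max_iD(a_i,b_i)$. For every $m$, the shortest code has length between $mH_U$ and $mH_U+1.24\Delta$. Hence $H_U$ is exactly the limiting length per letter.

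**Proof**: Balls in $A^m$ are products of balls in $A$, so the ultrametric entropy of $A^m$ is $mH_U$. Apply Theorem 1.3.4. ∎

The block theorem of (1) uses another length. Let $I_v(s)$ be the mutual information, under $P(\cdot|v)$, between the component of $s$ and the branch taken at $v$. Its Definitions 2.5.5 and 2.7.1 amount to
$$\mathrm{ESSCL}(C)=\sum_vP(v)\,d_v,\qquad d_v=\sum_s\hat S(s)\,I_v(s)/h_v .$$
Its Theorem 2.7.4 gives $\mathrm{ESSCL}\le m(H_S+\varepsilon)$ for the product structure on $A^m$, when $m$ is large. For this length, an elementary argument gives the constant 1.

**Theorem 1.4.2.** For every $m\ge1$, a Huffman tree for $P^m$ satisfies $\mathrm{ESSCL}\le mH_S+1$, simultaneously for the $m$-fold products of all structures with $|\hat S|=1$.

**Proof**: The product structure has total weight 1 and entropy $mH_S$, so it suffices to take $m=1$. The chain rule gives $\sum_vP(v)I_v(s)=H(s)$, whence $H_S=\sum_vP(v)d_vh_v$. Also $d_v\le1$, because $I_v(s)\le h_v$. Therefore
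$$\mathrm{ESSCL}-H_S=\sum_vP(v)d_v(1-h_v)\le\sum_vP(v)-H(P).$$
The right side is the ordinary redundancy of the tree, which is at most 1 for a Huffman tree (5). ∎

# Part 2 – Coding for a general distance

Definition 1.2.1 does not require a hierarchy, but $H_U$ does. Section 2.1 supplies an entropy for every distance and proves the lower bound. Section 2.2 derives upper bounds from Part 1, and Section 2.3 discusses what remains.

## Section 2.1 The entropy of balls

**Definition 2.1.1.** Let $B(a,t)=\{b:D(a,b)\le t\}$, and put
$$\eta(t)=\sum_ap_a\log\frac1{P(B(a,t))},\qquad H_D=\int_0^\Delta\eta(t)\,dt .$$

For an ultrametric, $\eta(t)=H(s_t)$, so $H_D=H_U$. With a square root over the logarithm, this is the averaged form of Fernique's majorizing measure functional (6). Chu and Raginsky (7), following Maurer, relate that functional to sequences of lossy codes, and Liu (8) studies a related rate–distortion integral. Here the integral is compared with the mean-distance length of one code tree.

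**Theorem 2.1.2.** (lower bound): For every $D$ as in 1.2.1 and every code tree $C$, $H_D\le\mu(C,D)$. The triangle inequality is not required.

**Proof**: For a letter $a$, let $\{a\}=V_0\subset\dots\subset V_n=A$ be the nodes containing it. Put $M_j=P(V_j)$ and $X_j=V_j\setminus V_{j-1}$. Since $P(v)h_v=\sum_iP(v_i)\log(P(v)/P(v_i))$, equation [1] gives
$$\mu(C,D)\ge\sum_vP(v)h_vD(v_0,v_1)=\sum_ap_a\sum_jD(a,X_j)\log\frac{M_j}{M_{j-1}}.$$

Fix $a$ and $t$, and write $B=B(a,t)$. Define $f(m)=P(B|X_j)$ for $M_{j-1}<m\le M_j$. Then $0\le f\le1$ and $\int_{p_a}^1f=P(B)-p_a$. Because $1/m$ is decreasing,
$$\int_{p_a}^1f(m)\frac{dm}m\le\int_{p_a}^{P(B)}\frac{dm}m .$$
Subtracting from $\int_{p_a}^1dm/m$ gives
$$\sum_j\bigl(1-P(B|X_j)\bigr)\log\frac{M_j}{M_{j-1}}\ge\log\frac1{P(B)}.$$
Integration over $t$ turns $1-P(B|X_j)$ into $D(a,X_j)$. Averaging over $a$ completes the proof. ∎

**Theorem 2.1.3.** If $D=D_{\hat S}$ for any structure $\hat S$, then $H_S\le H_D$.

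**Proof**: Fix $a$. Lay the letters along $[0,1]$ by increasing distance from $a$, with lengths $p_b$, and let $b(m)$ be the letter at position $m$. Then $D(a,b(m))>t$ exactly when $m>P(B(a,t))$, up to endpoints. Hence
$$\int_0^\Delta\ln\frac1{P(B(a,t))}\,dt=\int_0^1D(a,b(m))\frac{dm}m=\sum_s\hat S(s)\int_0^1D_s(a,b(m))\frac{dm}m .$$
Let $q$ be the probability of the component of $s$ containing $a$. The last integral is that of $1/m$ over a set of measure $1-q$, so it is at least $\ln(1/q)$. Average over $a$. ∎

**Note 2.1.4.** The gap can be unbounded. On $\{0,1\}^n$ with uniform probability, give each coordinate partition weight $1/n$. Then $H_S=1$. Hoeffding's inequality gives $P(B(a,1/4))\le e^{-n/8}$, so $H_D\ge n/32$. Thus no bound of the form $\mu\le H_S+c|\hat S|$ holds for all structures.

## Section 2.2 Upper bounds for metrics

**Lemma 2.2.1.** Let $s_t$, $0<t<\Delta$, be partitions that become finer as $t$ decreases. Suppose every component of $s_t$ has diameter at most $t$. Then some code tree satisfies
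$$\mu(C,D)\le\int_0^\Delta H(s_t)\,dt+1.24\,\Delta .$$

**Proof**: Give each partition the length of the interval of $t$ on which it occurs. This is a nested structure of total weight $\Delta$. It satisfies $D_{\hat S}\ge D$, since $s_t$ separates $a$ from $b$ whenever $t<D(a,b)$. Apply Theorem 1.3.3. ∎

**Theorem 2.2.2.** (general metrics): For every metric $D$ on $A$ and every $0<\theta<1$,
$$\min_C\mu(C,D)\le\frac{2e}\theta H_D+\Bigl(\frac e\theta\log\frac1{1-\theta}+1.24\Bigr)\Delta .$$
In particular, $\theta=15/16$ gives $H_D\le\min_C\mu(C,D)\le6H_D+13\Delta$.

**Proof**: See the Appendix.

A **tree metric** is the path distance on a set of nodes of a tree with positive edge lengths.

**Theorem 2.2.3.** (tree metrics):

1. For every tree metric and every $\varepsilon>0$,
$$\min_C\mu(C,D)\le(2+2\varepsilon)H_D+\bigl(\log(4/\varepsilon+2)+1.24\bigr)\Delta .$$
2. There are tree metrics of diameter 2, and probabilities on them, for which $H_D$ is arbitrarily large and every code has $\mu(C,D)\ge2H_D-3$.

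**Proof**: See the Appendix.

## Section 2.3 Discussion

Consider the worst ratio of shortest length to $H_D$, as $H_D/\Delta$ grows. It is exactly 1 for ultrametrics and exactly 2 for tree metrics. For general metrics it lies between 2 and $2e$.

For ultrametrics, the best additive constant lies between 1 and 1.24. Nothing is proved here about the particular algorithm proposed in (1).

A sharper analysis alone cannot bring the constant of Theorem 1.3.3 down to 1. Take the uniform distance on six letters, with three of probability nearly $1/3$ alternating with three very light ones. Consider any code tree whose nodes are arcs, and delete the light leaves one at a time. The sibling of each contains a heavy neighbour, so each deletion shortens a heavy codeword. The remaining three codewords have total length 5. In the limit, the original length is therefore at least $8/3>\log3+1.08$.

To reach 1, one must choose the order with care or depart from it. For ordinary code length, comparisons together with tests for a single letter achieve $H+1$ (9). A similar addition is a natural candidate here.

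# Appendix

**Lemma 1.3.2.** Every arc $B$ of probability $q$ satisfies $E\operatorname{cost}(B)\le q(\log(1/q)+1.24)$.

**Proof**: If $B=A$ the cost is 0, so assume $B\ne A$. Events of probability 0 are ignored.

*Step 1: Notation.* Fix $a\in B$ and one of the two directions on the circle. Measure positions from the midpoint of $a$ in that direction, and let $r$ be the position at which $B$ ends. Put
$$\tau=\frac{p_a}{2r}\in(0,1],\qquad L=r(1-\tau),\qquad R=r(1+\tau).$$
The letters of $B$ between $a$ and this end are said to be *ahead*. Their intervals tile $[r\tau,r]$, so their total probability is $L$. If $x_b$ is the position of the midpoint of $b$, then

**[2]** $\qquad\displaystyle\sum_{b\text{ ahead}}p_bx_b=\int_{r\tau}^rx\,dx=\frac{LR}2 .$

We shall define numbers $T_k$, depending on $a$ and the direction, such that

**[3]** $\qquad\displaystyle E\operatorname{cost}(B)\le\frac12\sum_{\text{directions}}\ \sum_{a\in B}p_aT,\qquad T=\sum_{k\ge1}T_k .$

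*Step 2: The first level.* Let the letters in the two half circles have probabilities $m_0,m_1$, of which $b_0,b_1$ belong to $B$. Since $m_0+m_1=1$,
$$\sum_{a\in B}p_aw_1(a)=q-b_0b_1\Bigl(\frac1{m_0}+\frac1{m_1}\Bigr)\le q-4b_0b_1 .$$
The final bound also holds if a half circle is empty.

Two points at positions 0 and $x\in[0,1]$ fall in different halves with probability $2\|x\|$, where $\|x\|=\min(x,1-x)$. In either direction, each pair of letters of $B$ occurs once as a letter and a letter ahead of it. We may therefore take

**[4]** $\qquad\displaystyle T_1=1-8\sum_{b\text{ ahead}}p_b\|x_b\|\le1-8\int_{r\tau}^r\|x\|\,dx .$

The inequality holds because $\|x\|$ is concave on $[0,1]$.

*Step 3: The other levels.* Let $k\ge2$ and $\delta=2^{-k}$. The sibling of the cell of $a$ lies in each direction with probability $1/2$. Let $T_k$ be the expectation of $w_k(a)$, given that it lies in the chosen direction. This establishes [3].

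Under this condition the sibling is $[x,x+\delta]$, with $x$ uniform on $[0,\delta]$. If $x+\delta\le r$, then $w_k(a)=0$. In particular, $T_k=0$ when $\delta\le r/2$.

Let $i$ be the total probability of the letters ahead with $x_b\ge x$. Suppose $x<r<x+\delta$, so that all these letters belong to the sibling. Three bounds hold.

- The letters outside $B$ in the sibling have probability at most $2(x+\delta-r)$. Their intervals start at $r$, and the last midpoint is at most $x+\delta$.
- Likewise, $i\le2(r-x)$.
- Also, $i\ge\min(L,r-2x)$. Either all letters ahead are counted in $i$, or the last uncounted one has its midpoint before $x$ and so ends before $2x$.

Any further letters of $B$ in the sibling only reduce $w_k(a)$. The first bound therefore gives

**[5]** $\qquad\displaystyle w_k(a)\le1-\frac{i}{i+2(x+\delta-r)} .$

Suppose $\delta\ge r$. By the second bound, the denominator in [5] is at most $2\delta$. Thus $w_k(a)\le1-i/(2\delta)$. This also holds for $x\ge r$, where $i=0$. By [2], $E\,i=LR/(2\delta)$, and so

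**[6]** $\qquad T_k\le1-LR/(4\delta^2)\qquad(\delta\ge r).$

Suppose instead that $r/2<\delta<r$, and put $W=2\delta-r$. The event $x+\delta>r$ has probability $W/\delta$. For $r-\delta<x<r/2$, set $y=r-2x\in(0,W)$, so that $2(x+\delta-r)=W-y$. By the third bound,
$$\frac i{i+W-y}\ge\frac{\min(L,y)}{\min(L,y)+W-y}\ge\frac{\min(L,y)}W .$$
Since $W<r$, we have $L\ge W(1-\tau)$. Hence $\int_0^W\min(L,y)\,dy\ge W^2(1-\tau^2)/2$. Using [5] on this range of $x$, and $w_k(a)\le1$ on the rest of the event, we obtain

**[7]** $\qquad\displaystyle T_k\le\frac W\delta-\frac{W(1-\tau^2)}{4\delta}\qquad(r/2\le\delta<r).$

At $\delta=r/2$ both sides are 0.

*Step 4: Summing over levels.* Let $G$ be the mean of $\log(1/x)$ over $[L,R]$. Expanding about $r$ gives
$$G=\log\frac1r+\log e\sum_{n\ge1}\frac{\tau^{2n}}{2n(2n+1)}\ge\log\frac1r+0.24\tau^2+0.072\tau^4 .$$
We claim that

**[8]** $\qquad T\le G-0.207 .$

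First let $r\le1/2$. Choose $j\ge1$ with $u=2^jr\in(1/2,1]$. By [4],
$$T_1\le1-4LR\le1-\tfrac43LR=1-LR\sum_{k=-\infty}^14^{k-1}.$$
Adding [6] for $2\le k\le j$ gives
$$\sum_{k=1}^jT_k\le j-\frac{4^jLR}3=j-\frac{(1-\tau^2)u^2}3 .$$
At level $j+1$, [7] applies with $W/\delta=2(1-u)$. Later levels contribute 0. Since $j=\log(1/r)+\log u$,
$$T\le\log\frac1r+\bigl[\log u+2-2u\bigr]-(1-\tau^2)\Bigl[\frac{u^2}3+\frac{1-u}2\Bigr].$$
The first bracket is largest at $u=1/(2\ln2)$, where it is below $0.087$. The second equals $(u-3/4)^2/3+5/16$. Consequently,
$$T-G\le-0.2255+0.0725\tau^2-0.072\tau^4\le-0.2255+\frac{0.0725^2}{0.288}<-0.207 .$$

Now let $r>1/2$, so that $T=T_1$. Since $R\le q\le1$, we have $\tau\le z$, where $z=(1-r)/r\in(0,1)$. In particular $r\tau<1/2$, and [4] gives $T\le4r^2\tau^2+4(1-r)^2-1$. Thus
$$T-G\le(4r^2-0.24)\tau^2+4(1-r)^2-1-\log\frac1r .$$
The right side increases with $\tau$. Substituting $\tau=z$ and $r=1/(1+z)$ yields
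$$T-G\le\frac{8z^2}{(1+z)^2}-0.24z^2-1-\log(1+z)\le z-0.24z^2-1\le-0.24 .$$
Here we used $(1+z)^2\ge4z$ and $\log(1+z)\ge z$ on $[0,1]$. This proves [8].

*Step 5: Summing over letters.* For a fixed direction, the intervals $[L,R]$ of the letters of $B$ have lengths $p_a$ and tile $[0,q]$. Therefore
$$\sum_{a\in B}p_aG=\int_0^q\log\frac1x\,dx=q\log\frac1q+q\log e .$$
Since $\log e-0.207<1.24$, the lemma follows from [3] and [8]. ∎

**Theorem 2.2.2.** For every metric $D$ on $A$ and every $0<\theta<1$,
$$\min_C\mu(C,D)\le\frac{2e}\theta H_D+\Bigl(\frac e\theta\log\frac1{1-\theta}+1.24\Bigr)\Delta .$$

**Proof**: The first half adapts the analysis of greedy minimum entropy set cover (10). The second uses randomly offset geometric scales, as in hierarchical clustering (11). Put $\kappa=\log(1/(1-\theta))$.

Fix $\rho>0$. Repeatedly choose a ball of radius $\rho$, centred anywhere in $A$, that contains the largest probability of remaining letters. Remove those letters as one component. This gives a partition $\pi_\rho$ whose components have diameter at most $2\rho$. Let $q(a)$ be the probability of the component of $a$.

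Fix $b$, and list the letters of $B(b,\rho)$ as $a_1,a_2,\dots$ in reverse order of removal. Just before $a_j$ was removed, $a_1,\dots,a_j$ all remained. The greedy choice thus gives $q(a_j)\ge p_{a_1}+\dots+p_{a_j}$, whence
$$\sum_{a\in B(b,\rho)}p_a\,q(a)^{-\theta}\le\int_0^1m^{-\theta}dm=\frac1{1-\theta}.$$
Averaging over $b$ gives $\sum_ap_aP(B(a,\rho))\,q(a)^{-\theta}\le1/(1-\theta)$. By Jensen's inequality,
$$H(\pi_\rho)\le f(\rho),\qquad\text{where }f(\rho)=(\eta(\rho)+\kappa)/\theta .$$

Draw $\zeta$ uniformly from $[0,1]$, and put $\rho_j=(\Delta/2)e^{\zeta-j}$ for $j\ge0$. For $t\in(0,\Delta)$ with $2\rho_j\le t<2\rho_{j-1}$, let $s_t$ be the common refinement of $\pi_{\rho_1},\dots,\pi_{\rho_j}$. These partitions satisfy the conditions of Lemma 2.2.1.

The partition $\pi_{\rho_j}$ is used only for $t<2e\rho_j$. By subadditivity of entropy,
$$\int_0^\Delta H(s_t)\,dt\le2e\sum_{j\ge1}\rho_jf(\rho_j).$$
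Since $d\rho_j=\rho_j\,d\zeta$, the expectation of the right side is
$$2e\int_0^{\Delta/2}f(\rho)\,d\rho\le\frac{2e}\theta H_D+\frac{e\kappa}\theta\Delta .$$
Choose $\zeta$ for which the sum is at most its expectation, and apply Lemma 2.2.1. ∎

**Theorem 2.2.3.**

1. For every tree metric and $\varepsilon>0$, $\min_C\mu(C,D)\le(2+2\varepsilon)H_D+(\log(4/\varepsilon+2)+1.24)\Delta$.
2. There are tree metrics of diameter 2, and probabilities on them, for which $H_D$ is arbitrarily large and every code has $\mu(C,D)\ge2H_D-3$.

**Proof of 1**: Root the underlying tree, regard its edges as segments, and let $d(a)$ be the distance of $a$ from the root. For $\rho>0$, let $w$ be the largest number $2^n$, $n\in\mathbb Z$, not exceeding $\varepsilon\rho$. Put $d_\rho(a)=w\lfloor d(a)/w\rfloor$. Let $x_\rho(a)$ be the point at depth $\max(0,d_\rho(a)-\rho)$ on the path from the root to $a$. Let $\pi_\rho$ group letters by the pair $(d_\rho,x_\rho)$.

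Each letter is within $(1+\varepsilon)\rho$ of $x_\rho(a)$, so components have diameter at most $(2+2\varepsilon)\rho$. The partitions are also nested. Indeed, if $\rho'<\rho$, then $d_{\rho'}(a)$ determines $d_\rho(a)$, and $x_\rho(a)$ lies on the path from the root to $x_{\rho'}(a)$.

Suppose $a\in B(b,\rho)$. The paths from the root to $a$ and $b$ agree at least to depth $d(a)-\rho$. Hence $x_\rho(a)$ lies on the path to $b$ and is determined by $b$ and $d_\rho(a)$. Since $|d(a)-d(b)|\le\rho$, there are at most $2\rho/w+2\le4/\varepsilon+2$ possible values of $d_\rho(a)$. So $B(b,\rho)$ meets at most that many components.

With $q(a)$ again the probability of the component of $a$,
$$\sum_ap_a\frac{P(B(a,\rho))}{q(a)}=\sum_bp_b\sum_{a\in B(b,\rho)}\frac{p_a}{q(a)}\le\frac4\varepsilon+2 .$$
Jensen's inequality gives $H(\pi_\rho)\le\eta(\rho)+\log(4/\varepsilon+2)$. Apply Lemma 2.2.1 with $s_t=\pi_{t/(2+2\varepsilon)}$.

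**Proof of 2**: Take a star with $n\ge2$ edges of length 1. Give its centre $c$ probability $1/2$ and each leaf probability $1/(2n)$. Then $H(P)=1+\frac12\log n$. We have $\eta(t)=H(P)$ for $t<1$, and $\eta(t)\le1/2$ for $1\le t<2$. Thus $H(P)\le H_D\le H(P)+1/2$.

In any code tree, $D(v_0,v_1)=2$ if $c\notin v$, and $D(v_0,v_1)\ge1$ otherwise. Since $h_v\le1$ and $\sum_vP(v)h_v=H(P)$,
$$\mu(C,D)\ge2H(P)-\sum_{v\ni c}P(v)(2h_v-1).$$
For $v\ni c$, let $\alpha_v$ be the conditional probability of the branch without $c$. Gibbs' inequality against $(1/5,4/5)$ gives $h_v\le2\alpha_v+\log(5/4)$, so $2h_v-1\le4\alpha_v$. These branches partition the leaves of the star, so $\sum_{v\ni c}P(v)\alpha_v=1/2$. Hence $\mu(C,D)\ge2H(P)-2\ge2H_D-3$. ∎
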